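# Self-Distillation ≈ Slow Forgetting? The Critical Label Schedule and the Smoothness of the Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-distillation algorithm of Dong, Hou, Lu and Zhang trains on a mixture of the given labels and the network's own sharpened predictions. The weight $\alpha_t$ of the labels decays to zero. On tightly clustered data the algorithm provably needs no early stopping. We ask whether it can keep a decision boundary that passes through the data, and how slowly $\alpha_t$ must decay for it to do so.

We answer this for the infinite-sample kernel dynamics. With a Gaussian tangent kernel in any dimension $d\ge2$, every schedule $\alpha_t=o(1/\sqrt{\log t})$ erases every bounded class of finite perimeter. This happens with clean labels, without regularization, and after a warm-up of any length. The rate is sharp: a disc in the plane is recovered exactly when $\alpha_t=\sigma/\sqrt{\log t}$ with $\sigma$ large. With the Laplace kernel, the same disc survives forever even if the labels are discarded after the warm-up.

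## 1 Introduction

Dong et al. [1] explain distillation through *Anisotropic Information Retrieval* (AIR): gradient descent fits the leading eigenspaces of the Neural Tangent Kernel (NTK) [2] first. To preserve what is learned early, their algorithm replaces the label $y_i$ at step $t$ by
$$\alpha_t y_i+(1-\alpha_t)h(f_t(x_i)),$$
where $f_t$ is the current network and $h$ is a label function such as the hardmax. They prove that the outputs converge to the true labels, so that training never has to be stopped.

Their theorem uses the cluster model of [3], with a cluster radius that shrinks as the sample grows. No data lie near the decision boundary, and $\alpha_t$ may reach zero after finitely many steps. If data do lie near the boundary, each small movement of it rewrites some targets, which can move it again. This leads to our question: **how much label supervision is needed just to keep a boundary that has already been learned?**

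One might expect that none is needed. At $\alpha_t=0$ every labeling has zero loss, and the kernel can approximate every labeling. For a disc and the Laplace kernel, this expectation is correct. For the Gaussian kernel, even $\alpha_t=1/\log t$ is too little.

### 1.1 Contributions

- We prove that self-distillation with a Gaussian kernel converges to a constant classifier whenever $\alpha_t\sqrt{\log t}\to0$. The class need not be symmetric, connected or small. The proof uses a new Lyapunov function and does not track the boundary.
- We show that the rate $1/\sqrt{\log t}$ cannot be improved, by proving exact recovery of a disc at this rate.
- We show that the effect depends on the kernel. With the Laplace kernel, a warm-up of length $t_0$ keeps the boundary of the disc within $O(t_0^{-2/3})$ of the truth for all time.
- We transfer the forgetting, over finite horizons, to gradient descent on a finite two-layer network with a finite sample.

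## 2 Self-Distillation ≈ Slow Forgetting?

### 2.1 The Self-Distillation Flow

**Definition 1 (Bounded Class).** Inputs are spread uniformly over $\mathbb R^d$, and $\bar y(x)\in[-1,1]$ is the mean label at $x$. The function $m=\bar y+1$ has compact support and bounded variation.

This covers the clean labels of any bounded set of finite perimeter. It also covers those labels flipped with a fixed probability inside a ball.

**Definition 2 (Label Functions and Schedules).** A label function $h$ is odd, nondecreasing and equal to $1$ on $[1/4,\infty)$. It is either Lipschitz or the hardmax $\operatorname{sgn}$, which may take any value in $[-1,1]$ where its argument vanishes. A schedule is a nonincreasing function $\alpha_t\in[0,1]$.

The clipped linear function in Theorem 1 of [1] is a label function.

Let $H$ be convolution with a kernel $\kappa$ whose Fourier multiplier is $\lambda$. We consider
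$$\text{Gaussian: }\ \kappa=(2\pi)^{-d/2}e^{-|x|^2/2},\quad \lambda=e^{-|\xi|^2/2};$$
$$\text{Laplace }(d=2)\text{: }\ \kappa=(2\pi)^{-1}e^{-|x|},\quad \lambda=(1+|\xi|^2)^{-3/2}.$$
The first is a limit of NTKs of sine networks (Section 3.4). The second is a standard proxy for the ReLU NTK, with which it shares its function space on the sphere [4, 5].

With infinite data and small steps, the algorithm of [1] becomes
$$\partial_t f_t=H\big(\alpha_t\bar y+(1-\alpha_t)h(f_t)-f_t\big),\qquad f_0\equiv-1. \tag{1}$$
The output starts at the background label. A solution is a continuous path $t\mapsto f_t+1\in L^2$ that satisfies the integrated equation. Solutions exist by Lemma 1.

### 2.2 No Penalty, No Forgetting?

Ordinary training, $\alpha_t\equiv1$, gives $f_t=\bar y-e^{-tH}m$, which converges to $\bar y$. A long warm-up therefore supplies an arbitrarily accurate teacher. If $h$ were the identity, (1) would be ordinary training stopped at time $\int_0^t\alpha_\tau\,d\tau$, and its $L^2$ error would never increase. Any forgetting must come from the sharpening.

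### 2.3 AIR at a Decision Boundary

The following heuristic suggests the critical rate. By time $t$, training has resolved frequencies up to $\omega_t$, where $t\lambda(\omega_t)=1$. A boundary is blurred over a width $1/\omega_t$, so its loss is about its surface area divided by $\omega_t$. Mislabeling a region costs about $\alpha_t$ times its volume. The two costs balance at $\alpha_t\asymp1/\omega_t$, and for the Gaussian kernel $\omega_t=\sqrt{2\log t}$.

This does not tell us whether the boundary has time to move before its cost disappears. The two kernels differ on exactly this point.

## 3 Keeping the Labels

### 3.1 Related Works

Targets that mix labels and predictions appear in [6]. The closest earlier collapse theorem is that of Mobahi, Farajtabar and Bartlett [7], who show that repeated regularized kernel regression on its own outputs shrinks to zero. Wu, Yang and Sun [8] study signal forgetting under repeated linear regression on fresh inputs. Takanami, Takahashi and Sakata [9] use the replica method to show that too many rounds degrade a linear classifier. Benefits of retraining linear classifiers on predicted labels are proved in [10, 11].

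In [7–9] the model is refitted in each round, and information is lost through regularization or limited data. The flow (1) is a single run with neither limitation.

Alternating a fixed convolution with thresholding is the Merriman–Bence–Osher scheme [12], which approximates curvature flow for a wide class of kernels [13]. That theory relies on a comparison principle, which (1) lacks, and it treats our two kernels alike. We know of no earlier result on the critical schedule for (1), or on how its limit depends on the kernel.

Our proofs use the dilation identity of Pohozaev [14] and a second-moment computation in the style of virial arguments [15]. Lemma 2 adapts the use of subadditivity to bound Fourier tails of Boolean functions [16]. Lemma 3 is a form of the classical Gibbs phenomenon for a disc [17].

### 3.2 The Critical Schedule for the Gaussian Kernel

**Theorem 1.** *Take the Gaussian kernel in dimension $d\ge2$, a bounded class, any label function, and a schedule with*
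$$\sigma:=\limsup_{t\to\infty}\alpha_t\sqrt{\log t}<\infty .$$
*Every solution of (1) satisfies*
$$\limsup_{t\to\infty}\|f_t+1\|_2^2\le C(\sigma+\sigma^2)^{d/(d-1)},$$
*where $C$ depends only on $d$ and $\bar y$. In particular, if $\alpha_t=o(1/\sqrt{\log t})$, then $\|f_t+1\|_2\to0$ and the volume of $\{f_t>0\}$ tends to zero.*

Only the tail of the schedule matters, so no warm-up prevents the collapse. The next theorem shows that the rate is sharp. Write $B_R$ for the centered ball of radius $R$.

**Theorem 2.** *Take the Gaussian kernel, $d=2$, $h=\operatorname{sgn}$ and $\bar y=2\cdot1_{B_R}-1$. Let $\alpha_t=1$ for $t\le t_0=e^{\sigma^2}$, and $\alpha_t=\sigma/\sqrt{\log t}$ afterwards. If $\sigma$ is large enough in terms of $R$, every radial solution has $\{f_t>0\}=B_{X_t}$ for $t\ge t_0$, with*
$$|X_t-R|\le\frac{C_R}{\sigma\sqrt{\log t}},\qquad \lim_{t\to\infty}\|f_t-\bar y\|_2=0 .$$

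Within this one family of schedules, a large $\sigma$ recovers the disc exactly. A small $\sigma$ leaves a positive region of limiting area $O(\sigma^2)$.

### 3.3 The Laplace Kernel Remembers

**Theorem 3.** *Take the Laplace kernel, with $d$, $h$ and $\bar y$ as in Theorem 2. Let $\alpha_t=1$ for $t<t_0$ and $\alpha_t=0$ afterwards. If $t_0$ is large enough in terms of $R$, every radial solution has $\{f_t>0\}=B_{X_t}$ with*
$$|X_t-R|\le C_R\,t_0^{-2/3}\qquad\text{for all }t\ge t_0 .$$
*Moreover, $X_t$ has a limit $X_\infty$, and $f_t+1\to2\cdot1_{B_{X_\infty}}$ in $L^2$.*

With the same data, label function and schedule, the Gaussian kernel erases the disc.

### 3.4 Finite Networks

Consider the architecture of [1] with an offset, $-1+v^T\phi(W\iota(x))$. The $k$ entries of $v$ are fixed at $\pm k^{-1/2}$ and $W$ is trained on the squared loss. We take
$$\phi(w)=\epsilon\sin(w/\epsilon),\qquad \iota(x)=\big(\epsilon x,\sqrt{1-\epsilon^2|x|^2}\big).$$
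The inputs then have unit norm and $\phi',\phi''$ are bounded, as in [1]. The standard Gaussian rows of $W$ are initialized in equal pairs with opposite output signs, as in [18]. The $n$ training inputs are uniform in $B_L$, and step $j$ uses the label weight $\alpha_{j\eta}$.

**Corollary 1.** *In Theorem 1, let $\sigma=0$, let $h$ be Lipschitz, and take clean labels for a set of positive volume. For every $\delta\in(0,1/2)$ and every sufficiently large $T$, there are $L,n,\eta,\epsilon,k$ and a learning rate for which the following holds with probability at least $1-\delta$. At every step $j\le T/\eta$, the training outputs are within $\delta$ of $f_{j\eta}$. At step $T/\eta$, at most a fraction $\delta$ of the positive training points are classified as positive.*

## 4 Conclusion and Discussion

When the decision boundary passes through the data, self-distillation can need early stopping even though ordinary training does not. For the Gaussian kernel, label weight of order $1/\sqrt{\log t}$ is necessary to keep any bounded class, and it is sufficient for a disc. For the Laplace kernel, the disc needs no labels after the warm-up.

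The two positive theorems are proved only for discs and the hardmax. Corollary 1 makes no claim about infinite time at a fixed sample size. General boundaries, feature learning, and kernels whose spectra lie between our two cases remain open.

## References

1. B. Dong, J. Hou, Y. Lu, Z. Zhang. Distillation ≈ early stopping? arXiv:1910.01255.
2. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS 2018.
3. M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS 2020.
4. A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS 2020.
5. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR 2021.
6. S. Reed et al. Training deep neural networks on noisy labels with bootstrapping. arXiv:1412.6596.
7. H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS 2020.
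8. M. Wu, A. Yang, Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029.
9. K. Takanami, T. Takahashi, A. Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226.
10. R. Das et al. Retraining with predicted hard labels provably increases model accuracy. ICML 2025.
11. A. Javanmard, R. Das, A. Epasto, V. Mirrokni. Self-boost via optimal retraining. arXiv:2505.15195.
12. B. Merriman, J. Bence, S. Osher. Motion of multiple junctions: a level set approach. J. Comput. Phys., 1994.
13. H. Ishii, G. Pires, P. Souganidis. Threshold dynamics type approximation schemes for propagating fronts. J. Math. Soc. Japan, 1999.
14. S. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. Soviet Math. Dokl., 1965.
15. R. Glassey. On the blowing up of solutions to the Cauchy problem for nonlinear Schrödinger equations. J. Math. Phys., 1977.
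16. G. Kindler, N. Kirshner, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. Israel J. Math., 2018.
17. L. Colzani, M. Vignati. The Gibbs phenomenon for multiple Fourier integrals. J. Approx. Theory, 1995.
18. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
19. G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge, 1944.

## A Proof Details

Put
$$u=f+1,\qquad a=1-\alpha,\qquad g(u)=h(u-1)+1,\qquad r=\alpha m+a\,g(u)-u .$$
Then $u_t=Hc_t$, where $c_t=\int_0^t r_\tau\,d\tau$. The Fourier transform is normalized to be unitary.

### A.1 Properties of the Flow and the Kernels

**Lemma 1.** *For either kernel, (1) has a global solution, which can be taken radial if $m$ is radial. For every solution, the $L^2$ norms of $(1+|x|)u$, $(1+|x|)\nabla u$ and $(1+|x|)r$ are locally bounded in time. The path $t\mapsto u_t$ is locally Lipschitz in $C_b^1$.*

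*Proof.* Since $0\le g\le2$ and $g$ vanishes for $u\le3/4$, we have $|r|\le m+4|u|$. The weights $w_n=1+\min(|x|,n)$ satisfy $w_n(x)\le(1+|x-x'|)w_n(x')$. Hence convolution with $\kappa$ or $\nabla\kappa$ is bounded on $L^2(w_n^2dx)$, uniformly in $n$. Grönwall's inequality and $n\to\infty$ give the weighted bounds. The $C^1_b$ statement follows from $\kappa,\nabla\kappa\in L^2$.

For Lipschitz $h$, Picard iteration gives a solution and preserves radial symmetry. For the hardmax, approximate $h$ by clipped linear functions. The bounds above make their solutions precompact in $C([0,T];L^2)$ for every $T$. Along a subsequence, the pseudo-labels converge weakly, and they converge almost everywhere outside $\{u=1\}$. The limit is a solution. ∎

The next lemma is an isoperimetric inequality for Fourier tails.

**Lemma 2.** *Let $B\subset\mathbb R^d$ have finite measure, with $d\ge2$, and let $\vartheta=\int_{|\xi|>\Omega}|\widehat{1_B}|^2$. Then*
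$$|B|\le C_d\big(\vartheta+(\Omega\vartheta)^{d/(d-1)}\big).$$

*Proof.* Let $\Delta_z=1_B(\cdot+z)-1_B$ and $w(z)=\|\Delta_z\|_2^2=|B\triangle(B-z)|$. Both $\Delta_z$ and $\Delta_{-z}$ are nonpositive on $B$ and nonnegative outside it, so $\|\Delta_z+\Delta_{-z}\|_2^2\ge2w(z)$. With $q=2-2\cos(z\cdot\xi)$, this reads
$$\int q^2|\widehat{1_B}|^2\ge2\int q|\widehat{1_B}|^2=2w(z).$$
If $|z|\le1/\Omega$, then $q\le1$ on $\{|\xi|\le\Omega\}$, and the left side is at most $w(z)+16\vartheta$. Thus $w(z)\le16\vartheta$ for these $z$. Since $w$ is subadditive, $w(z)\le16(1+\Omega|z|)\vartheta$ for all $z$.

We have $\int|B\cap(B-z)|\,dz=|B|^2$. So some $z$ in the centered ball of volume $2|B|$ has $w(z)\ge|B|$. This gives $|B|\le16\vartheta+C_d\Omega|B|^{1/d}\vartheta$, which implies the claim. ∎

For radial functions in the plane, $x$ and $z$ denote radii. Put $\mathcal I=[R/2,2R]$. The indicator of $B_z$, cut off at frequency $\Lambda$, is
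$$S^\Lambda(x,z)=z\int_0^\Lambda J_1(\xi z)J_0(\xi x)\,d\xi .$$
Write $\operatorname{sinc}w=\sin w/w$ and $\operatorname{Si}(w)=\int_0^w\operatorname{sinc}$.

**Lemma 3.** *The following hold uniformly for $z\in\mathcal I$ and $\Lambda\ge0$, with constants depending on $R$.*

*(a) For $x\ge R/4$, $\ S^\Lambda(x,z)=\frac12-\frac1\pi\operatorname{Si}(\Lambda(x-z))+O((1+\Lambda)^{-1})$. For $x\le R/4$, the same holds with error $O((1+\Lambda)^{-1/2})$.*

*(b) For $x\in\mathcal I$, $\ -\partial_xS^\Lambda=\frac\Lambda\pi\operatorname{sinc}(\Lambda(x-z))+O(\log(2+\Lambda))$.*

*(c) At $x=z$, both $\partial_zS^\Lambda$ and $-\partial_xS^\Lambda$ equal $\Lambda/\pi+O(1)$.*

*Proof.* We may assume $\Lambda\ge1$. We use two classical facts [19]:
$$J_\nu(w)=\sqrt{\tfrac2{\pi w}}\Big(\cos\big(w-\tfrac{\nu\pi}2-\tfrac\pi4\big)+O(1/w)\Big),\qquad S^\infty(x,z)=\tfrac{1+\operatorname{sgn}(z-x)}2,$$
where $\operatorname{sgn}0=0$.

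(a) For $x\ge R/4$ and $\xi\ge1$, the integrand of $S^\Lambda$ is
$$\frac{\sqrt{z/x}}{\pi\xi}\big[\sin\xi(z-x)-\cos\xi(z+x)\big]+O(\xi^{-2}).$$
Integrate over $[\Lambda,\infty)$. The cosine contributes $O(1/\Lambda)$. Replacing $\sqrt{z/x}=1+O(|x-z|)$ by $1$ in the sine term also costs $O(1/\Lambda)$.

For $x\le R/4$, write $J_0(\xi x)=\frac1\pi\int_0^\pi\cos(\xi x\cos\theta)\,d\theta$. Up to $O(\xi^{-3/2})$, the integrand is then an average of sinusoids with amplitude proportional to $\xi^{-1/2}$ and frequency at least $R/4$. Its tail is $O(\Lambda^{-1/2})$.

(b) For $\xi\ge1$, the integrand of $-\partial_xS^\Lambda$ is $\frac{\sqrt{z/x}}\pi[\cos\xi(x-z)-\sin\xi(x+z)]+O(1/\xi)$. Integrate it.

(c) The two quantities are $z^{-1}\int_0^{\Lambda z}wJ_\nu(w)^2dw$ for $\nu=0,1$. Apply
$$\int_0^ZwJ_0^2=\tfrac{Z^2}2(J_0^2+J_1^2)(Z),\qquad \int_0^Zw(J_0^2-J_1^2)=ZJ_0(Z)J_1(Z).\qquad∎$$

### A.2 Proof of Theorem 1

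The proof has two stages. The first bounds the loss, which for $\sigma=0$ decays faster than the inverse bandwidth. The second shows that so small a loss cannot pay for the boundary of a region of fixed volume.

Throughout, $t$ is large. Constants $C$ depend only on $d$ and $m$, while $O(\cdot)$ may depend on the solution.

Let $\Phi(u)=\int_0^u(w-g(w))\,dw$ and $b(u)=\min(|u|,|u-2|)$. Then
$$b^2/4\le\Phi\le b^2/2,\qquad |g(u)-u|\le b(u). \tag{2}$$
By symmetry about $u=1$, it suffices to check this for $u\le1$. There $g=0$ up to $3/4$, and on $[3/4,1)$ we have $0\le g\le1$ and $u-3/4\le u^2/4$.

Put $\beta=\alpha/a$ and
$$e=\Phi(u)+\tfrac\beta2(u-m)^2,\qquad E=\int e,\qquad M=\int|x|^2e .$$
We have $\partial_ue=-r/a$, and $\beta$ is nonincreasing. Therefore, in the sense of distributions,
$$\frac d{dt}\int\varphi e\le-\frac1a\langle\varphi r,Hr\rangle\qquad\text{for }\varphi=1\text{ and }\varphi=|x|^2. \tag{3}$$
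The chain rule is valid for the hardmax as well, since the derivatives of $u$ vanish almost everywhere on $\{u=1\}$.

By (3), $E$ is bounded. Writing $r=\alpha(m-u)+a(g-u)$ and using (2) gives $\|r\|_2^2\le CE$. Hence $\|r_t\|_2=O(1)$ and $\|c_t\|_2=O(t)$.

Set $s=\log t$ and $\Omega^2=2.1\,s$. For $|\xi|\ge\Omega$ we have $\lambda\le t^{-21/20}$ and $|\xi|^2\lambda\le\Omega^2t^{-21/20}$. Since $\hat u=\lambda\hat c$,
$$\|\hat u\,1_{|\xi|>\Omega}\|_2=O(t^{-1/20}),\qquad \|\hat u\,1_{|\xi|>\Omega}\|_1\le\|\lambda1_{|\xi|>\Omega}\|_2\|c\|_2=o(1). \tag{4}$$

#### A.2.1 The First Stage: Decay of the Loss

A prime denotes $d/ds$. Define the nonnegative quantities
$$D=t\langle r,Hr\rangle,\qquad V=t\sum_j\langle x_jr,H(x_jr)\rangle,\qquad N=\frac{\langle c,Hc\rangle}t .$$

**Lemma 4.** *We have*
$$E'\le-\frac Da,\qquad M'\le\frac{\Omega^2D/2-V}a+O(\Omega^2t^{-1/20}),\qquad N'\le2D-\frac N2 .$$

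*Proof.* The first inequality is (3).

For the second, symmetrize the double integral $\langle|x|^2r,Hr\rangle$ using
$$\tfrac12(|x|^2+|\tilde x|^2)=x\cdot\tilde x+\tfrac12|x-\tilde x|^2 .$$
The multiplier of $|x|^2\kappa$ is $(d-|\xi|^2)\lambda$. Thus
$$t\langle|x|^2r,Hr\rangle=V+\frac t2\int(d-|\xi|^2)\lambda|\hat r|^2\ge V-\frac{\Omega^2}2D-O(\Omega^2t^{-1/20}),$$
and (3) applies.

For the third, $N'=-N+2\langle r,Hc\rangle\le-N+2\sqrt{DN}\le2D-N/2$. ∎

**Lemma 5.** *We have*
$$\frac V{\Omega^2}+\frac N9\ge\frac{3E}{5s}-\frac Cs(\beta+\beta^2\Omega)-O(t^{-1/20}).$$

*Proof.* Let $\nu=x\cdot\nabla m=\operatorname{div}(xm)-d\,m$, a finite measure. The derivative of $\Phi(u)+\beta u^2/2$ with respect to $u$ is $\beta m-r/a$. Multiplying by $x\cdot\nabla u$ and integrating by parts gives
$$d\,E=\frac1a\langle xr,\nabla u\rangle+\beta\int u\,d\nu+\frac{d\,\beta}2\|m\|_2^2 . \tag{5}$$

We first bound the term with $\nu$. Let $P$ have multiplier $p(\xi/\Omega)$, where $p\in C_c^\infty$ is even, takes values in $[0,1]$, and equals $1$ on the unit ball. The two expressions for $\nu$ give $\|P\nu\|_1\le C$ and $\|P\nu\|_\infty\le C\Omega$. Hence $\|P\nu\|_2\le C\sqrt\Omega$. By (2), $\|u-2\cdot1_{\{u>1\}}\|_2^2\le4E$. Together with (4), this yields
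$$\Big|\int u\,d\nu\Big|\le|\langle u,P\nu\rangle|+o(1)\le C(1+\sqrt{\Omega E}).$$

Now $C\beta\sqrt{\Omega E}\le E/20+5C^2\beta^2\Omega$. Since $d\ge2$ and $a\to1$, identity (5) implies
$$\langle xr,\nabla u\rangle\ge1.9\,E-C(\beta+\beta^2\Omega).$$

On the other hand, Cauchy–Schwarz gives
$$\langle xr,\nabla u\rangle\le\Big(\frac Vt\int|\xi|^2\lambda|\hat c|^2\Big)^{1/2}\le\Omega\sqrt V\,\big(N+O(t^{-1/20})\big)^{1/2}.$$
By the arithmetic–geometric mean inequality,
$$\frac2{3\Omega^2}\langle xr,\nabla u\rangle\le\frac V{\Omega^2}+\frac N9+O(t^{-1/20}).$$
The lemma follows because $3.8/6.3>3/5$. ∎

Our Lyapunov function is
$$F=E+\frac M{\Omega^2}+\frac N4 .$$
When Lemma 4 is applied to $F'$, the coefficient of $D$ is $-\frac1a+\frac1{2a}+\frac12\le0$. Hence
$$F'\le-\frac V{\Omega^2}-\frac N8-\frac M{s\Omega^2}+O(t^{-1/20}).$$
Write $N/8=N/9+N/72$ and apply Lemma 5. For large $s$,
$$F'\le-\frac3{5s}F+\frac Cs(\beta+\beta^2\Omega)+O(e^{-s/20}).$$
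Thus $(s^{3/5}F)'\le C(\sigma+\sigma^2+o(1))\,s^{-9/10}$. Integrating, we obtain
$$\limsup_{t\to\infty}\Omega E\le C(\sigma+\sigma^2). \tag{6}$$

#### A.2.2 The Second Stage: Loss of Volume

Let $B=\{u_t>1\}$. We have $\|u-2\cdot1_B\|_2^2\le4E$. By (4), the Fourier tail of $1_B$ beyond $\Omega$ therefore satisfies $\vartheta\le2E+O(t^{-1/10})$. Lemma 2 and (6) give
$$\limsup_{t\to\infty}|B|\le C(\sigma+\sigma^2)^{d/(d-1)}.$$
Finally, $\|u\|_2^2\le8E+8|B|$ and $E\to0$. ∎

### A.3 Following a Circular Boundary

In Sections A.3–A.5, constants depend only on $R$.

Put $U=u/2$. We say that $U_t$ has a *front* at $X_t$ if $U_t>1/2$ for $x<X_t$, $U_t<1/2$ for $x>X_t$, and $\partial_xU_t(X_t)<0$. Since $U_t$ vanishes at infinity, Lemma 1 shows that a front persists for a short time and moves continuously.

While there is a front, $\partial_tU=H(T-U)$ with target
$$T_t=\alpha_t1_{B_R}+a_t1_{B_{X_t}}.$$
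Before $t_0$ we set $X_t=R$, so that this equation holds there too. With $Q_t=He^{-tH}$, Duhamel's formula gives
$$U_t=(I-e^{-tH})T_t+\operatorname{Err}_t,\qquad \operatorname{Err}_t=\int_0^tQ_{t-\tau}(T_\tau-T_t)\,d\tau. \tag{7}$$
On radial functions, $Q_t$ has the following kernel with respect to $dz$:
$$q_t(x,z)=z\int_0^\infty\lambda e^{-t\lambda}J_0(\xi x)J_0(\xi z)\,\xi\,d\xi .$$
Note that $q_t(z,z)\ge0$, and that $\|Q_t\|_{L^2\to L^2}\le\min(1,1/t)$.

Let $\mathcal E$ be a standard exponential variable and put $\Xi_t=\lambda^{-1}(\min(1,\mathcal E/t))$. Then $\mathbb P(\Xi_t>\xi)=1-e^{-t\lambda(\xi)}$. Consequently
$$S_t(x,z):=\big[(I-e^{-tH})1_{B_z}\big](x)=\mathbb E\,S^{\Xi_t}(x,z),\qquad \int_0^tq_\tau\,d\tau=\partial_zS_t. \tag{8}$$

Both remaining theorems use a continuity argument. We assume that fronts exist and obey certain bounds on $[t_0,t)$. We take $X_t$ to be a limit point of $X_\tau$ as $\tau\uparrow t$, so that $U_t(X_t)=1/2$. We then show that $X_t$ is a front and that the bounds hold strictly. They therefore extend beyond $t$, and so hold for all time.

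### A.4 Proof of Theorem 2

Let $\omega=\omega_t=\sqrt{2\log t}$. For $t\ge t_0$,
$$\alpha\omega=\sqrt2\,\sigma,\qquad \dot\omega=\frac1{t\omega},\qquad |\dot\alpha|\le\frac1{t\omega^2}.$$

**Kernel estimates.** We have $|\Xi_t^2-\omega^2|\le2|\log\mathcal E|$, so $\mathbb E|\Xi_t-\omega|\le C/\omega$. For $z\in\mathcal I$ it follows that $S_t-S^\omega=O(1/\omega)$, and that the first derivatives of this difference are $O(1)$.

The density of $\Xi_\tau$ on $(0,\infty)$ is $\tau\xi\lambda e^{-\tau\lambda}$, and $|J_\nu|\le1$. Hence, for $0<\tau\le t$ and $z\in\mathcal I$,
$$|q_\tau|\le\frac C{1+\tau},\qquad |\partial_\tau q_\tau|\le\frac C{\tau^2},\qquad |\partial_xq_\tau|+|\partial_zq_\tau|\le\frac{C\omega}\tau. \tag{9}$$
Since $|J_1(\xi z)|/\xi\le C/(1+\xi)$, we also have
$$|Q_t1_{B_z}|\le\frac Ct\,\mathbb E(1+\Xi_t)^{-1}\le C\dot\omega. \tag{10}$$

**The assumed bounds.** Suppose that on $[t_0,t)$,
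$$|X_\tau-R|\le1/\omega_\tau,\qquad |\dot X_\tau|\le\dot\omega_\tau. \tag{11}$$
The target is continuous in $L^2$, so fronts are $C^1$ by the implicit function theorem. In the radial variable, $\dot T_\tau$ is the measure
$$a\dot X\,\delta_X+\dot a\,(1_{[0,X]}-1_{[0,R]})\,dz .$$
It is supported in $\mathcal I$, has total variation at most $2\dot\omega_\tau$, and vanishes before $t_0$. Thus
$$\|T_\tau-T_t\|_{L^1(dz)}\le4\log(t/\tau)/\omega. \tag{12}$$
Since $\int_0^t\frac{\log(t/\tau)}{t-\tau}d\tau=\pi^2/6$, estimate (9) gives $|\operatorname{Err}_t|\le C/\omega$ and $|\partial_x\operatorname{Err}_t|\le C$. Therefore
$$U_t(x)=\alpha S^\omega(x,R)+aS^\omega(x,X_t)+O(1/\omega), \tag{13}$$
and the $x$-derivative of the error is $O(1)$.

**Position.** Evaluate (13) at $X_t$. Lemma 3(a) gives $\alpha|\operatorname{Si}(\omega(X_t-R))|\le C/\omega$. Since $\omega|X_t-R|\le1$,
$$|X_t-R|\le C/(\sigma\omega). \tag{14}$$
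For large $\sigma$ this improves the first bound in (11).

**Shape.** By (13) and (14), uniformly in $x\ge0$,
$$U_t(x)=\tfrac12-\tfrac1\pi\operatorname{Si}(\omega(x-R))+O(\sigma^{-1/2}).$$
As $\operatorname{Si}\ge0.9$ on $[1,\infty)$, the function $U_t-1/2$ has the required sign for $|x-R|\ge1/\omega$. On the remaining interval, Lemma 3(b) gives $\partial_xU_t<0$, because $\operatorname{sinc}\ge0.4$ on $[-2,2]$. So $X_t$ is a front. At $t=t_0$ we have $a=0$, and the same argument produces the initial front.

Parts (b) and (c) of Lemma 3 give the more precise slope
$$-\partial_xU_t(X_t)\ge\frac{a\omega}\pi+\frac{\alpha\omega}{2\pi}-C. \tag{15}$$

**Velocity.** Differentiating Duhamel's formula gives
$$\partial_tU_t=Q_tT_{t/2}+\int_0^{t/2}(Q_{t-\tau}-Q_t)\dot T_\tau\,d\tau+\int_{t/2}^tQ_{t-\tau}\dot T_\tau\,d\tau .$$
The first term is $O(\dot\omega)$ by (10). By (9), the second is bounded by $Ct^{-2}\int_{t_0}^t d\tau/\omega_\tau\le C\dot\omega$. In the third, the part containing $\dot a$ is bounded by $C\log t/(t\omega^3)\le C\dot\omega$.

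For the remaining part, let $\max(t_0,t/2)\le\tau<t$. By (9) and (11),
$$|q_{t-\tau}(X_t,X_\tau)-q_{t-\tau}(X_t,X_t)|\le C/t .$$
Also $a_\tau\le a_t$ and $\dot\omega_\tau\le\dot\omega_t(1+C(t-\tau)/t)$. Hence
$$|a_\tau\dot X_\tau\,q_{t-\tau}(X_t,X_\tau)|\le\dot\omega_t\big(a_t\,q_{t-\tau}(X_t,X_t)+C/t\big).$$
Integrate, using $q\ge0$ on the diagonal, (8) and Lemma 3(c). We obtain $|\partial_tU_t(X_t)|\le\dot\omega\,(a\omega/\pi+C)$. Dividing by (15) gives
$$|\dot X_t|\le\dot\omega\,\frac{a\omega/\pi+C}{a\omega/\pi+\sigma/(\sqrt2\pi)-C}<\dot\omega$$
for large $\sigma$. This also applies at $t=t_0$. So (11) and (14) hold for all $t\ge t_0$.

**Convergence.** By (12),
$$\|\operatorname{Err}_t\|_2\le C\omega^{-1/2}\int_0^t\frac{\sqrt{\log(t/\tau)}}{t-\tau}\,d\tau\le C\omega^{-1/2}.$$
Moreover $T_t\to1_{B_R}$ in $L^2$, and $e^{-tH}\to0$ strongly. By (7), $U_t\to1_{B_R}$ in $L^2$. ∎

### A.5 Proof of Theorem 3

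Now let $\omega=t^{1/3}$. Here $T_\tau=1_{B_{X_\tau}}$, and
$$\Xi_t\le\omega\,\mathcal E^{-1/3}\le1+\Xi_t .$$

**Kernel estimates.** For large $t$, this gives $\mathbb P(\Xi_t\ge\omega)\ge c$, $\mathbb E\,\Xi_t^2\le C\omega^2$ and $\mathbb E(1+\Xi_t)^{-1}\le C/\omega$. We combine these with (8), Lemma 3, and the inequalities $\operatorname{sinc}w\ge1-|w|$ and $\operatorname{Si}(w)\ge c\min(w,1)$ for $w\ge0$. For a small constant $c_1>0$ and $|z-R|\le R/4$, we obtain $S_t(z,z)=\frac12+O(1/\omega)$ and
$$\begin{aligned}-\partial_xS_t(x,z)&\ge c\,\omega&&\text{if }|x-z|\le c_1/\omega,\\ \operatorname{sgn}(z-x)\big(S_t(x,z)-\tfrac12\big)&\ge c&&\text{if }|x-z|\ge c_1/\omega.\end{aligned} \tag{16}$$
In particular, $U_{t_0}=S_{t_0}(\cdot,R)$ has a front, and $|X_{t_0}-R|\le Ct_0^{-2/3}$.

For $0\le\gamma<2$ we have $\int_0^\infty\lambda e^{-\tau\lambda}(1+\xi)^\gamma d\xi\le C_\gamma\tau^{(\gamma-2)/3}$. Together with $|J_\nu(w)|\le Cw^{-1/2}$, this gives, for $z\in\mathcal I$ and all $\tau>0$,
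$$|q_\tau|\le C\tau^{-1/2}\quad(x\ge0),\qquad |\partial_xq_\tau|+|\partial_zq_\tau|\le C\tau^{-1/3}\quad(x\in\mathcal I). \tag{17}$$

We also need
$$q_\tau(z,z)=c_0\tau^{-2/3}+O(\tau^{-3/4}),\qquad c_0=\frac{\Gamma(2/3)}{3\pi}. \tag{18}$$
To see this, write
$$\pi z\xi J_0(\xi z)^2=\frac\xi{\sqrt{1+\xi^2}}+\sin2\xi z+O\Big(\frac1{1+\xi}\Big).$$
The weight $\lambda e^{-\tau\lambda}$ is unimodal in $\xi$ and at most $\tau^{-3/4}\lambda^{1/4}$. So the last two terms contribute $O(\tau^{-3/4})$. With $w=\sqrt{1+\xi^2}$, the first contributes $\frac1\pi\int_1^\infty w^{-3}e^{-\tau/w^3}dw$. Extending this integral down to $0$ costs $O(\tau^{-3/4})$ and gives (18).

**The assumed bound.** Suppose that
$$|X_{\tau'}-X_\tau|\le\max(\tau,t_0)^{-3/5}\qquad(0\le\tau\le\tau'\le t). \tag{19}$$
This holds strictly at $t=t_0$.

**Shape.** By (17) and (19), $|\operatorname{Err}_t|\le Ct^{-1/10}$ everywhere, and $|\partial_x\operatorname{Err}_t|\le Ct^{1/15}$ on $\mathcal I$. Comparing with (16), we see that $X_t$ is a front when $t_0$ is large.

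**Position.** Evaluate (7) at $X_t$ and use (17)–(19):
$$\begin{aligned}\Big|c_0\int_0^t\frac{X_\tau-X_t}{(t-\tau)^{2/3}}\,d\tau\Big|&\le Ct^{-1/3}+C\int_0^t\Big(\frac{\tau^{-3/5}}{(t-\tau)^{3/4}}+\frac{\max(\tau,1)^{-6/5}}{(t-\tau)^{1/3}}\Big)d\tau\\&\le Ct^{-1/3}.\end{aligned}$$
In terms of the probability density $p(\zeta)=\frac13(1-\zeta)^{-2/3}$ on $(0,1)$, this says
$$X_t=\int_0^1p(\zeta)X_{t\zeta}\,d\zeta+O(t^{-2/3}). \tag{20}$$
The same relation holds at all earlier times, trivially so before $t_0$. The front is thus tied to an average of its whole history.

Put $Y_t=\frac1t\int_0^tX_\tau\,d\tau$ and $Z_t=X_t-Y_t=t\dot Y_t$. Then $X_{t\zeta}-Y_t=Z_{t\zeta}-\int_\zeta^1Z_{tw}\,dw/w$. So (20) becomes
$$Z_t=\int_0^1\tilde p(\zeta)Z_{t\zeta}\,d\zeta+O(t^{-2/3}),\qquad \tilde p(\zeta)=p(\zeta)-\frac1\zeta\int_0^\zeta p .$$
Since $p$ is increasing, $\tilde p\ge0$. By Fubini's theorem,
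$$\int_0^1\tilde p(\zeta)\,\zeta^{-2/3}d\zeta=1-\frac12\int_0^1p(\zeta)(\zeta^{-2/3}-1)\,d\zeta<1 .$$
Taking the supremum of $\tau^{2/3}|Z_\tau|$ over $\tau\le t$ now gives $|Z_\tau|\le C\tau^{-2/3}$. As $Z$ vanishes before $t_0$, integrating $\dot Y_\tau=Z_\tau/\tau$ yields
$$|X_{\tau'}-X_\tau|\le C\max(\tau,t_0)^{-2/3}\qquad(0\le\tau\le\tau'\le t).$$
For large $t_0$ this improves (19) by a factor of two, so it holds for all time. It gives the stated bound on $X_t-R$ and the existence of $X_\infty$.

**Convergence.** We have
$$\|\operatorname{Err}_t\|_2\le C\int_0^t\min\big(1,(t-\tau)^{-1}\big)\,\tau^{-1/3}d\tau\to0 .$$
By (7), $U_t\to1_{B_{X_\infty}}$ in $L^2$. ∎

### A.6 Proof of Corollary 1

Fix $T$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian $\kappa$. Its norm dominates both the $L^2$ norm and the uniform norm. The empirical version of the vector field in (1) is
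$$G_t(w)=\frac{|B_L|}n\sum_i\kappa(\cdot-x_i)\big[\alpha_t(y_i+1)+a_t\,g(w(x_i))-w(x_i)\big].$$

Consider the operator $\frac{|B_L|}n\sum_i\kappa(\cdot-x_i)^{\otimes2}$ on $\mathcal H$. By the law of large numbers, it converges in Hilbert–Schmidt norm to an operator of norm at most $1$. So, with probability tending to one, $G_t$ is $2(1+\operatorname{Lip}h)$-Lipschitz on $\mathcal H$. This constant does not depend on $L$.

Along the solution of (1),
$$\mathbb E\|G_t(u_t)-Hr_t\|_{\mathcal H}\le\|r_t1_{B_L^c}\|_2+O_{L,T}(n^{-1/2}).$$
Choose $L$ large, then $n$ large, and then $\eta$ small with $T/\eta$ an integer. By Grönwall's inequality, the Euler iterates $w_{j+1}=w_j+\eta G_{j\eta}(w_j)$, started at $0$, stay within $\delta/2$ of $u_{j\eta}$ with high probability.

The NTK of the network at $p=\iota(x)$ and $p'=\iota(x')$ is
$$\tfrac12\langle p,p'\rangle\Big(e^{-|p-p'|^2/(2\epsilon^2)}+e^{-|p+p'|^2/(2\epsilon^2)}\Big).$$
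As $\epsilon\to0$, it converges to $\frac12(2\pi)^{d/2}\kappa(x-x')$, uniformly on $B_L\times B_L$. Take the learning rate $2(2\pi)^{-d/2}|B_L|\eta/n$ for the loss $\frac12\sum_i(\text{output}_i-\text{target}_i)^2$.

For fixed $\epsilon$, $n$ and number of steps, each row of $W$ moves by $O(k^{-1/2})$. Since $\phi''$ is bounded, the training outputs converge to the NTK recursion as $k\to\infty$. Choosing $\epsilon$ small and then $k$ large proves the first assertion.

A training point classified as positive at the last step must then have $u_T(x_i)>1/2$. The volume of $\{u_T>1/2\}$ is at most $4\|u_T\|_2^2$, which tends to zero with $T$ by Theorem 1. The law of large numbers gives the second assertion. ∎
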